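# ON THE SPARSITY OF APPROXIMATE NULL SPACES OF MAXIMALLY RANK DEFICIENT LEADING BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Estrin–Greif preconditioners for saddle-point systems with a positive semidefinite, maximally rank deficient leading block $A$ and constraint matrix $B$ need a sparse matrix whose range approximates $\ker(A)$. We determine how sparse this matrix can be, in the worst case, when $A$ and $B$ couple neighboring points of a $d$-dimensional grid with $n$ points, for fixed $d\ge2$. Suppose $A+B^TB$ has condition number at most $\kappa$, where $\kappa\ge144$, and the largest principal angle, in the inner product of that matrix, must have tangent at most $\tau$. Then the number of nonzeros needed is of order $nr^{d-1}$, where $r=\min\{n^{1/d},\lceil\sqrt\kappa\,\log(1+1/\tau)\rceil\}$. In two dimensions we construct systems for which every approximate basis with fewer than a constant times $n^{3/2}$ nonzeros is nearly orthogonal to nearly all of the null space. Without a grid, five nonzeros per row and $\kappa=O(\log^2n)$ can force order $n^2/\log^6n$ nonzeros for any fixed $\tau$.

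**Key words.** saddle-point systems, sparse null basis, principal angles, preconditioning, lower bounds

**AMS subject classifications.** 65F08, 65F50, 15B52

## 1. Introduction.

We are concerned with linear systems of the form

$$\underbrace{\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}}_{\mathcal K}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times n}$; see [3] for a survey. Throughout, $A$ is symmetric positive semidefinite, $\mathcal K$ is nonsingular, and $\dim\ker(A)=m$. Such a leading block is called *maximally rank deficient*. The augmented matrix

$$\widehat A=A+B^TB$$

is positive definite, and $\kappa>1$ denotes an upper bound on its spectral condition number. A positive diagonal weight in the augmentation can be absorbed into $B$.

Estrin and Greif [9] expressed $\mathcal K^{-1}$ in terms of a matrix $C\in\mathbb R^{n\times m}$ whose columns span $\ker(A)$, and derived block preconditioners from that expression. They identify the need for a sparse $C$ as a limitation of the method. For problems where none is available, they propose sparse approximations of the null space, and suggest the formula $C=\widehat A^{-1}B^T$ as a source of them [9, section 6]. Subsequent work has treated further Maxwell problems [25], eigenvalue bounds [4], and leading blocks of smaller nullity [5]. Sparse approximate null bases of the constraint block are used computationally in [19].

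Our question is how far the proposal can go. We measure the quality of $C$ by the tangent $\tau(C)$ of the largest principal angle between $\operatorname{range}(C)$ and $\ker(A)$ in the $\widehat A$ inner product. When the other ingredients of the first Estrin–Greif preconditioner are ideal, $\tau(C)$ is exactly the largest distance from $1$ to a preconditioned eigenvalue. For nearest-neighbor problems on a grid of fixed dimension $d\ge2$, and for $\kappa\ge144$, we show that the worst-case number of nonzeros needed to obtain $\tau(C)\le\tau$ is

$$\Theta\big(n\,r^{d-1}\big),\qquad r=\min\Big\{n^{1/d},\ \big\lceil\sqrt\kappa\,\log(1+1/\tau)\big\rceil\Big\}.\tag{1.2}$$

The constants depend only on $d$, and $r=n^{1/d}$ when $\tau=0$. The lower bound places no restriction on the sparsity pattern or the conditioning of $C$. If $\kappa$ is of order $n^{2/d}$, as is typical of second order differential operators, then any fixed tolerance has the same worst-case cost as exactness: order $n^{3/2}$ in two dimensions and $n^{5/3}$ in three.

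Exact null bases have been studied extensively. Finding a sparsest one is NP-hard [7]. Nested dissection [11] gives fundamental cycle bases of planar graphs with $O(n^{3/2})$ nonzeros [22], and separators also govern the sparsity of orthogonal factors [12]. The closest results come from coding theory. Bravyi, Poulin, and Terhal [6] bound the parameters of codes with local checks by a dimension count that we use as well. Baspin [2] and Lin, Wills, and Hsieh [18] construct local codes that attain those bounds, and the generator matrices of the codes in [18] need order $n^{2-1/d}$ nonzeros. We therefore do not claim the exponent at $\tau=0$ as new. These results count exact zeros and give no lower bound for approximations.

For approximations, the polynomial argument of Demko, Moss, and Smith [8], applied to $\widehat A^{-1}B^T$, yields $O(nr^d)$ nonzeros, which exceeds (1.2) by a factor $r$. In the other direction, subspaces that stay a fixed angle away from all vectors with $o(n)$ nonzeros go back to Kashin [16], and can be realized as kernels of matrices with $n^\delta$ nonzeros per row [13, 15]. For random biregular sign matrices of bounded degree, the angle is polynomially small [14]. Those papers seek subspaces of dimension proportional to $n$. We allow a smaller dimension, but need grid locality and a prescribed condition number. We are not aware of earlier matching bounds for approximate null bases.

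Section 2 defines the class of problems and introduces the family used for the lower bounds. Section 3 relates principal angles to the preconditioned matrix. The upper bound in (1.2) is proved in section 4. Section 5 contains the matching lower bound, a version for Euclidean angles, a two-dimensional example in which nearly all the angles are large, and a nearly quadratic bound for general sparse matrices. Section 6 discusses the scope of the results.

We write $\operatorname{nnz}$ for the number of nonzeros, $\|\cdot\|$ for the 2-norm, and $U_S$ for the submatrix of $U$ with rows in $S$. Logarithms are natural, and

$$\omega=\log(1+1/\tau),$$

with $\omega=\infty$ if $\tau=0$.

## 2. Examples.

Let $d\ge2$, $\nu\ge2$, and $n=\nu^d$. Index the entries of $u$ by the grid $\{0,\dots,\nu-1\}^d$, with distance measured in the maximum norm. We call $(A,B)$ a *grid pair* if it satisfies the assumptions of section 1, the entry $A_{xy}$ vanishes whenever $x$ and $y$ are at distance greater than $1$, and the support of each row of $B$ has diameter at most $1$. Then $\widehat A$ also couples only neighboring points.

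**Maxwell's equations.** Edge element discretizations on a uniform mesh have this local structure, except that several unknowns are attached to each point (see Remark 4.4). In the setting of [9], a discrete gradient with $O(n)$ nonzeros spans $\ker(A)$. Our lower bounds show that locality and conditioning alone do not account for this favorable situation.

**Norm minimization with time stepping.** Split $u$ into $T$ *layers* $u_0,\dots,u_{T-1}\in\mathbb R^w$. Given orthogonal matrices $V_1,\dots,V_{T-1}$, a nonempty set $\Omega\subseteq\{1,\dots,w\}$, and $\rho,b\in(0,1]$, define

$$u^TAu=\sum_{i\notin\Omega}u_{0,i}^2+\sum_{t=1}^{T-1}\|u_t-\rho V_tu_{t-1}\|^2,\qquad Bu=b\,(u_0)_\Omega.\tag{2.1}$$

With $f=0$, system (1.1) minimizes the residual of a damped evolution subject to prescribed initial data. Let $U_t$ consist of the columns of $V_t\cdots V_1$ indexed by $\Omega$, the empty product being the identity. Then

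$$\ker(A)=\big\{(\rho^tU_ta)_{t=0}^{T-1}: a\in\mathbb R^{\Omega}\big\}.$$

The matrix $B$ is injective on this space, so the assumptions of section 1 hold with $m=|\Omega|$. Encoding a product of orthogonal matrices in the null space of a local matrix is the idea of the Feynman–Kitaev construction in quantum complexity [17].

The matrix $A$ is block tridiagonal. Its diagonal blocks are diagonal, and its subdiagonal blocks are $-\rho V_t$. If each $V_t$ has at most two nonzeros per row and column, then $A$ and $\widehat A$ have at most five nonzeros per row.

## 3. Approximate null spaces and the preconditioned matrix.

We begin with the case $W=I$ of [9, Theorem 3.5 and Proposition 3.6], and include a short proof.

LEMMA 3.1. *The matrix $C_*=\widehat A^{-1}B^T$ satisfies $AC_*=0$ and $BC_*=C_*^T\widehat AC_*=I$. Moreover, $C_*Bz=z$ for all $z\in\ker(A)$.*

*Proof.* If $Az=0$, then $\widehat Az=B^TBz$, so $z=C_*Bz$. Hence $B$ maps $\ker(A)$ bijectively onto $\mathbb R^m$, with inverse $C_*$. Finally, $C_*^T\widehat A=B$. ∎

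Call $C\in\mathbb R^{n\times m}$ *admissible* if $L=BC$ is nonsingular, and write

$$Y=CL^{-1}=C_*+F.$$

Since $BY=I$, we have

$$C_*^T\widehat AF=BF=0,\qquad AY=AF=\widehat AF.\tag{3.1}$$

Thus $\operatorname{range}(C)$ consists of the vectors $C_*y+Fy$. In the $\widehat A$ inner product, the first term lies in $\ker(A)$ and has length $\|y\|$, and the second is orthogonal to $\ker(A)$. The tangents of the principal angles between $\operatorname{range}(C)$ and $\ker(A)$ are therefore the singular values of $\widehat A^{1/2}F$, which we denote by $\tau_1(C)\ge\dots\ge\tau_m(C)$. They depend only on the range of $C$, and

$$\tau(C):=\tau_1(C)=\max_{0\ne u\in\operatorname{range}(C)}\frac{(u^TAu)^{1/2}}{\|Bu\|}.\tag{3.2}$$

The preconditioners of [9], written so as to allow a nonsymmetric $L$, have the form

$$\mathcal P^{-1}=\begin{pmatrix}G&Y\\ Y^T&0\end{pmatrix}.\tag{3.3}$$

The first, $\mathcal P_1$, has $G=(A+R)^{-1}(I-B^TY^T)$, and the second has $G=(A+R)^{-1}$, for a matrix $R$ chosen by the user. If $R=B^TB$ and $AC=0$, then $\mathcal P_1^{-1}=\mathcal K^{-1}$. This choice of $R$ thus isolates the effect of approximating the null space. Let $\mathcal H=\operatorname{diag}(\widehat A,I)$.

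PROPOSITION 3.2. *Let $C$ be admissible.*

(i) *For every $G$ and every $j\le m$, the $j$th largest singular value of $\mathcal H^{1/2}(\mathcal P^{-1}\mathcal K-I)\mathcal H^{-1/2}$ is at least $\tau_j(C)$.*

(ii) *If $R=B^TB$, then the eigenvalues of $\mathcal P_1^{-1}\mathcal K$ other than $1$ are the pairs $1\pm\mathrm i\,\tau_j(C)$ with $\tau_j(C)>0$.*

*Proof.* By (3.1),

$$\mathcal P^{-1}\mathcal K=\begin{pmatrix}GA+YB&GB^T\\ F^T\widehat A&I\end{pmatrix}.$$

The matrix in (i) has $F^T\widehat A^{1/2}$ as a submatrix, which proves (i).

In (ii) we have $G=\widehat A^{-1}-C_*Y^T$, so $GB^T=0$ and

$$GA+YB=(I-C_*B-C_*F^T\widehat A)+(C_*B+FC_*^T\widehat A)=I+(FC_*^T-C_*F^T)\widehat A.$$

Take a singular value decomposition $\widehat A^{1/2}F=\sum_{\tau_j>0}\tau_jx_jv_j^T$, and put $y_j=\widehat A^{1/2}C_*v_j$. By Lemma 3.1 and (3.1), the vectors $x_j$ and $y_j$ together are orthonormal. The leading block is similar to $I+\sum_j\tau_j(x_jy_j^T-y_jx_j^T)$, and (ii) follows. ∎

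## 4. An upper bound.

Polynomial approximation of $\widehat A^{-1}B^T$ gives columns with $O(r^d)$ nonzeros. We will show that all but $O(n/r)$ of them can be exchanged for exact null vectors that are much sparser on average. An arbitrary exchange could destroy the accuracy of the range. We therefore first modify the approximation so that its range contains those null vectors exactly.

LEMMA 4.1. *Let $\tau>0$, and let $r\ge\sqrt\kappa\,\omega$ be an integer. There is a polynomial $\psi$ of degree less than $r$ such that, for every orthogonal projector $Q\in\mathbb R^{m\times m}$, the matrix*

$$C_Q=C_*Q+\psi(\widehat A)B^T(I-Q)\tag{4.1}$$

*is admissible and satisfies $\tau(C_Q)\le\tau$.*

*Proof.* A scaled Chebyshev polynomial $\varphi$ of degree $r$ satisfies $\varphi(0)=1$ and $|\varphi|\le\varepsilon:=1/\cosh(r\zeta)$ on the spectrum of $\widehat A$, where

$$\zeta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

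Let $\psi(x)=(1-\varphi(x))/x$. Since $B^T=\widehat AC_*$, we have $C_Q=C_*-\varphi(\widehat A)C_*(I-Q)$.

For a unit vector $y$, write $u=C_Qy=C_*y+e$ and $\beta=\|Be\|$. Lemma 3.1 gives $e^TAe+\beta^2=e^T\widehat Ae\le\varepsilon^2$. Hence $\|Bu\|\ge1-\beta>0$, so $C_Q$ is admissible, and

$$\frac{u^TAu}{\|Bu\|^2}\le\frac{\varepsilon^2-\beta^2}{(1-\beta)^2}\le\frac{\varepsilon^2}{1-\varepsilon^2}=\frac1{\sinh^2(r\zeta)}.$$

The second inequality is equivalent to $(\beta-\varepsilon^2)^2\ge0$. Finally,

$$\sinh(r\zeta)\ge\sinh(2\omega)\ge\tfrac12\big((1+1/\tau)^2-1\big)\ge1/\tau.\qquad∎$$

The exact null vectors come from nested dissection. A *cube of level $j$* is a set $\Gamma=2^jx+\{0,\dots,2^j-1\}^d$, with $x\in\mathbb Z^d$, that meets the grid. Its *shell* consists of the points of $\Gamma$ at distance $1$ from $\mathbb Z^d\setminus\Gamma$, and the remaining points form its *interior*. Let $\mathcal N(\Gamma)$ be the space of null vectors of $A$ supported in the interior of $\Gamma$. Let $\mathcal N_j$ be the direct sum of these spaces over all cubes of level $j$.

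LEMMA 4.2. *Let $(A,B)$ be a grid pair and $h=2^J\le2\nu$. Then $\mathcal N_J$ has codimension at most $d\,2^{d+1}n/h$ in $\ker(A)$, and it has a basis with at most $d\,2^{d+3}nh^{d-1}$ nonzeros.*

*Proof.* Suppose $z\in\ker(A)$ vanishes on the shell of a cube $\Gamma$, and let $z'$ equal $z$ on $\Gamma$ and zero elsewhere. The supports of $z'$ and $z-z'$ are not adjacent, so $z'^TAz'=z'^TAz=0$. By semidefiniteness, $z'\in\mathcal N(\Gamma)$.

For $j\le J$ there are at most $(2\nu/2^j)^d$ cubes of level $j$, and each shell has at most $2d\,2^{j(d-1)}$ points. A null vector that vanishes on all shells of level $J$ lies in $\mathcal N_J$. Counting these points gives the codimension bound.

We build the basis level by level, starting from $\mathcal N_0=\{0\}$. For a cube $\Gamma$ of level $j\ge1$, the space $\mathcal N(\Gamma)$ contains the direct sum of the spaces of its subcubes of level $j-1$. By the same argument, that sum has codimension at most

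$$2^d\cdot2d\,2^{(j-1)(d-1)}=4d\,2^{j(d-1)}$$

in $\mathcal N(\Gamma)$. Each vector added to complete the basis has at most $2^{jd}$ nonzeros. Level $j$ therefore contributes at most $d\,2^{d+2}n\,2^{j(d-1)}$ nonzeros. Since $d\ge2$, the sum over $j\le J$ is at most twice its last term. ∎

THEOREM 4.3. *Let $(A,B)$ be a grid pair with $\operatorname{cond}(\widehat A)\le\kappa$, let $\tau\ge0$, and define $r$ by* (1.2). *There is an admissible $C$ with $\tau(C)\le\tau$ and $\operatorname{nnz}(C)=O(nr^{d-1})$, where the constant depends only on $d$.*

*Proof.* Choose $h=2^J$ with $r\le h<2r$, and take the basis of $\mathcal N_J$ from Lemma 4.2. It has $O(nr^{d-1})$ nonzeros, and $O(n/r)$ columns remain to be chosen. If $r=\nu$, complete it to a basis of $\ker(A)$. Each new column has at most $n=r^d$ nonzeros, and we are done.

Otherwise $\tau>0$ and $r\ge\sqrt\kappa\,\omega$. Apply Lemma 4.1 with $Q$ the orthogonal projector onto $B\mathcal N_J$. For $z\in\mathcal N_J$ we have $C_QBz=C_*Bz=z$, so

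$$\mathcal N_J\subseteq\operatorname{range}(C_Q).\tag{4.2}$$

The support of a row of $B$ meets the interior of at most one cube of level $J$. Hence the spaces $B\mathcal N(\Gamma)$ are supported on disjoint sets of indices. If row $i$ meets the interior of $\Gamma$, then $Qe_i=Bz$ for some $z\in\mathcal N(\Gamma)$. If it meets no interior, the same holds with $z=0$. Column $i$ of $C_Q$ is thus

$$z+\psi(\widehat A)B^T(e_i-Bz).$$

This vector is supported within distance $h+r$ of a point in the support of row $i$, so it has at most $(5h)^d$ nonzeros.

By (4.2), the basis of $\mathcal N_J$ can be completed to a basis $C$ of $\operatorname{range}(C_Q)$ using $m-\dim\mathcal N_J=O(n/r)$ columns of $C_Q$. Then $\tau(C)=\tau(C_Q)\le\tau$ and $\operatorname{nnz}(C)=O(nr^{d-1})$. ∎

*Remark 4.4.* If at most $\mu$ unknowns are attached to each grid point, then every count of shell unknowns and every support size above grows by at most a factor $\mu$. The bound becomes $O(\mu^2\nu^dr^{d-1})$, with $r=\min\{\nu,\lceil\sqrt\kappa\,\omega\rceil\}$.

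## 5. Lower bounds.

We use the pairs (2.1). An approximate null vector must follow the evolution for about $\sqrt\kappa\,\omega$ steps, and we choose an evolution that in this time spreads every initial state supported in $\Omega$ over a large part of a layer.

### 5.1. Approximate null vectors follow the evolution.

LEMMA 5.1. *Let $\kappa\ge144$, $\tau\ge0$, and $T\le\sqrt\kappa\,\omega/24$. There are $\rho,b\in(0,1]$, with $\rho=1$ if $\tau\ge1/2$, such that every pair* (2.1) *with these parameters has the following properties.*

(i) *The spectrum of $\widehat A$ lies in $[4/\kappa,4]$.*

(ii) *If $u^TAu\le\tau^2\|Bu\|^2$ and $a=(u_0)_\Omega$, then*

$$\|\rho^{-t}u_t-U_ta\|\le\tfrac12\|a\|,\qquad 0\le t<T.\tag{5.1}$$

*Proof.* We first choose $\rho$ and a number $\lambda$ such that

$$\sum_{t<T}\rho^t\le\lambda\le\frac{\sqrt\kappa}6,\qquad\frac{3\lambda\tau}{\sqrt\kappa}\le\frac{\rho^T}2.\tag{5.2}$$

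If $\tau\ge1/2$, take $\rho=1$ and $\lambda=T$. Then (5.2) follows from $\omega\le\min\{\log3,1/\tau\}$.

If $\tau<1/2$, take $\lambda=\sqrt\kappa/6\ge2$ and $\rho=1-1/\lambda\ge e^{-2/\lambda}$. The first part of (5.2) is clear. The second reads $\tau\le\rho^T$, and holds because

$$\rho^T\ge e^{-12T/\sqrt\kappa}\ge e^{-\omega/2}=\Big(\frac{\tau}{1+\tau}\Big)^{1/2}\ge\tau.$$

In both cases set $b^2=8\lambda/\kappa\le1$.

Put $e_t=u_t-\rho V_tu_{t-1}$ for $t\ge1$, and $e=(e_1,\dots,e_{T-1})$. The map $u\mapsto(u_0,e)$ is the identity minus a contraction, so

$$b^2\|u_0\|^2+\|e\|^2\le u^T\widehat Au\le\|u_0\|^2+\|e\|^2\le4\|u\|^2.$$

Solving the recurrence gives

$$u_t=\rho^tV_t\cdots V_1u_0+\sum_{s=1}^t\rho^{t-s}V_t\cdots V_{s+1}e_s.\tag{5.3}$$

By (5.2) and Young's convolution inequality, $\|u\|\le\sqrt\lambda\,\|u_0\|+\lambda\|e\|$. The Cauchy–Schwarz inequality now yields

$$\|u\|^2\le\Big(\frac\lambda{b^2}+\lambda^2\Big)u^T\widehat Au\le\Big(\frac\kappa8+\frac\kappa{36}\Big)u^T\widehat Au,$$

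which proves (i).

Let $e_0$ equal $u_0$ outside $\Omega$ and zero on $\Omega$, so that $u^TAu=\sum_{s\ge0}\|e_s\|^2$. By (5.3) and the hypothesis of (ii),

$$\|u_t-\rho^tU_ta\|^2\le\Big(\sum_{s=0}^t\rho^{t-s}\|e_s\|\Big)^2\le\lambda\,u^TAu\le\frac{8\lambda^2\tau^2}{\kappa}\|a\|^2.$$

Now (5.1) follows from (5.2). ∎

If $a\ne0$ and $S$ is the support of $u_t$, then (5.1) shows that the part of $U_ta$ outside $S$ has norm at most $\|a\|/2$. Consequently

$$\|(U_t)_S\|^2\ge3/4.\tag{5.4}$$

We will take direct sums of copies of (2.1) and *pad* them to size $n$, letting $A$ be the identity and $B$ be zero on the unused coordinates. This preserves the assumptions of section 1 and property (i).

Suppose $C$ is admissible for such a direct sum and $\tau(C)\le\tau$. By (3.2), each column $u$ satisfies $Bu\ne0$ and $u^TAu\le\tau^2\|Bu\|^2$. Both sides of this inequality are additive over the summands. So the restriction of $u$ to at least one copy has the same two properties, and (5.4) holds in every layer of that copy.

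### 5.2. A subspace far from sparse vectors and sparse matrices.

Part (i) of the next lemma is a standard property of random subspaces, of the kind introduced in [16]. Part (ii) is an approximate form of the rigidity of subspaces studied in [20]. We prove it by counting sign patterns, as in [1], which requires no assumption on conditioning. Two published results are used.

First, there is an absolute constant $c_0$ such that a $p\times k$ matrix of independent random signs, $p\ge k$, has all its singular values within $c_0(\sqrt k+t)$ of $\sqrt p$ with probability at least $1-2e^{-t^2}$ [23, Theorem 4.6.1].

Second, $s$ real polynomials of degree at most $2$ in $v\le s$ variables take at most $(8es/v)^v$ sign patterns in $\{-,+\}^s$ [24, Theorem 3]. The bound remains valid if zero is counted as positive: choose one point for each pattern and add a sufficiently small positive constant to every polynomial.

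LEMMA 5.2. *For each $\eta\in(0,1)$ there is an integer $\ell=\ell(\eta)\ge2$ such that, for every $k\ge1$ and $N=\ell k$, some $U\in\mathbb R^{N\times k}$ with orthonormal columns has the following properties.*

(i) *$\|U_S\|^2\le\eta$ whenever $|S|\le k$.*

(ii) *$\|PU\|_F^2\le\eta k$ whenever $P$ is the orthogonal projector onto the range of an $N\times k$ matrix with at most $k^2$ nonzeros.*

*Proof.* Let $X$ be an $N\times k$ matrix of independent random signs. Apply the singular value bound, with $t^2=k\log(e\ell)+3$, to $X$ and to each of its at most $(e\ell)^k$ submatrices with $k$ rows. If $\ell$ is large enough in terms of $\eta$, then with probability at least $1-4e^{-3}>3/4$,

$$\sigma_{\min}(X)\ge\tfrac12\sqrt N,\qquad\|X_S\|\le\tfrac12\sqrt{\eta N}\quad\text{for all }|S|\le k.\tag{5.5}$$

In that event $U=X(X^TX)^{-1/2}$ satisfies (i).

Suppose that (5.5) holds but (ii) fails for some $P$, and put $\delta=\eta/4$. Then $\|PX\|_F^2\ge\delta Nk$, and so

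$$\|X-PX\|_F^2\le(1-\delta)Nk.$$

Here $PX=MZ$, where $M\in\mathbb R^{N\times k}$ has at most $k^2$ nonzeros and $Z\in\mathbb R^{k\times k}$.

Let $q=\lceil4/\delta\rceil$. Round each entry of $MZ$ to the nearest multiple of $1/q$ in $[-1,1]$, with ties rounded up, and call the result $\widetilde X$. Clipping an entry to $[-1,1]$ does not increase its distance from $\pm1$. The subsequent rounding increases the squared distance by at most $2/q\le\delta/2$. Hence

$$\|X-\widetilde X\|_F^2\le(1-\delta/2)Nk.\tag{5.6}$$

For a fixed $\widetilde X$, the left side of (5.6) is a sum of $Nk=\ell k^2$ independent variables, each with values in $[0,4]$ and mean at least $1$. By Hoeffding's inequality, (5.6) has probability at most $\exp(-\delta^2\ell k^2/32)$.

It remains to count the matrices $\widetilde X$ that arise from all possible $M$ and $Z$. There are at most $(e\ell)^{k^2}$ ways to choose $k^2$ positions containing the nonzeros of $M$. For each choice, $\widetilde X$ is determined by comparing every entry of $MZ$ with $2q$ thresholds. These comparisons are the signs of $2q\ell k^2$ polynomials of degree at most $2$ in $2k^2$ variables, so there are at most $(8eq\ell)^{2k^2}$ outcomes. The probability that (5.6) holds for some such $\widetilde X$ is therefore at most

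$$\Big(e\ell\,(8eq\ell)^2\,e^{-\delta^2\ell/32}\Big)^{k^2}.$$

For large $\ell$ this is less than $1/2$ for all $k\ge1$. Thus (i) and (ii) hold together with positive probability. ∎

We next produce this subspace by local time steps. For $d\ge3$ we use tensor powers, following an idea of Indyk and Szarek [15].

LEMMA 5.3. *Let $U$ be as in Lemma 5.2, let $t_0=2(d-1)N$, and let $T>t_0$. There are $\Omega$ and $V_1,\dots,V_{T-1}$, with $w=N^{d-1}$ and $|\Omega|=k^{d-1}$, such that* (2.1) *couples only neighboring points of a $T\times N\times\dots\times N$ box, $A$ has at most five nonzeros per row, and $U_t=U^{\otimes(d-1)}$ for $t\ge t_0$. Moreover,*

$$\|(U_t)_S\|^2\le(d-1)\eta\qquad\text{if }t\ge t_0\text{ and }|S|\le k^{d-1}.\tag{5.7}$$

*Proof.* Triangularize $U$ by Givens rotations in the order of Sameh and Kuck [21]: entry $(i,j)$, $i>j$, is annihilated at step $N-i+2j-1$ by rotating rows $i-1$ and $i$. Rotations in the same step act on disjoint rows, and earlier zeros are preserved. The triangular factor has orthonormal columns, so one further step of sign changes turns it into the first $k$ columns of the identity.

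Reversing the steps produces $U$ from those columns by at most $2N$ orthogonal matrices, each block diagonal with blocks of order at most two. Apply this sequence along each of the $d-1$ axes of a layer in turn. Let the remaining $V_t$ be the identity, and take $\Omega=\{1,\dots,k\}^{d-1}$. This proves everything except (5.7).

We show by induction on $s$ that $\|(U^{\otimes s})_S\|^2\le s\eta$ for $|S|\le k^s$. The case $s=1$ is Lemma 5.2(i). For $s>1$, split the row indices into $N$ slices according to their first coordinate. Call a slice *heavy* if it contains more than $k^{s-1}$ elements of $S$. The set $S'$ of heavy slices has at most $k$ elements, and their rows form $U_{S'}\otimes U^{\otimes(s-1)}$. They therefore contribute at most $\eta\|a\|^2$ to $\|(U^{\otimes s})_Sa\|^2$.

Slice $i$ of $U^{\otimes s}a$ equals $U^{\otimes(s-1)}a_i$, where $a_1,\dots,a_N$ are the blocks of $(U\otimes I)a$. By induction, the other slices contribute at most $(s-1)\eta\sum_i\|a_i\|^2=(s-1)\eta\|a\|^2$. ∎

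### 5.3. The matching lower bound.

If $T\le\nu$, then the grid contains at least $(\nu/(2T))^d$ disjoint copies of the box in Lemma 5.3. Placing a copy of (2.1) on each and padding gives a grid pair with

$$m\ge\frac{n\,k^{d-1}}{(2T)^d}.\tag{5.8}$$

THEOREM 5.4. *For each $d\ge2$ there is $c>0$ such that the following holds for all $\nu\ge2$, $\kappa\ge144$, and $\tau\ge0$, with $r$ given by* (1.2). *There is a grid pair with $\operatorname{cond}(\widehat A)\le\kappa$ for which every admissible $C$ with $\tau(C)\le\tau$ satisfies*

$$\operatorname{nnz}(C)\ge c\,n\,r^{d-1}.$$

*The matrix $A$ has at most five nonzeros per row, and $B$ has one.*

*Proof.* Take $\eta=1/(2d)$ and $\ell=\ell(\eta)$, and set

$$k=\Big\lfloor\frac{\min\{\nu,\sqrt\kappa\,\omega/24\}}{4d\ell}\Big\rfloor,\qquad N=\ell k,\qquad T=4dN.$$

If $k=0$, then $r\le96d\ell$. In this case let $B$ consist of $\lfloor n/2\rfloor$ rows of the identity and let $A=I-B^TB$. Every admissible $C$ has at least $\lfloor n/2\rfloor$ nonzeros, which suffices.

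If $k\ge1$, then $r/96\le T\le\min\{\nu,\sqrt\kappa\,\omega/24\}$. Use the grid pair of (5.8), with $\rho$ and $b$ from Lemma 5.1. Each column of $C$ satisfies (5.4) in all layers of some copy. Since $(d-1)\eta<3/4$, (5.7) shows that the column has more than $k^{d-1}$ nonzeros in each layer $t\ge t_0$ of that copy. There are at least $T/2$ such layers, so

$$\operatorname{nnz}(C)\ge\frac{n\,k^{d-1}}{(2T)^d}\cdot\frac T2\,k^{d-1}=\frac{n\,T^{d-1}}{2^{d+1}(4d\ell)^{2d-2}}.\qquad∎$$

Theorems 4.3 and 5.4 establish (1.2). By Proposition 3.2(i), the lower bound applies to every preconditioner (3.3) for which $\mathcal P^{-1}\mathcal K-I$ has $\mathcal H$-norm at most $\tau$. In particular, it applies to both preconditioners of [9], whatever the choice of $R$.

### 5.4. Euclidean angles and the number of large angles.

The quantity $\tau(C)$ depends on $B$ and its scaling. The next result shows that the obstruction is present in $\ker(A)$ itself.

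THEOREM 5.5. *For $d\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds whenever $s=\min\{\nu,\sqrt\kappa\}\ge1/c$. There is a grid pair with $\operatorname{cond}(\widehat A)\le\kappa$ and $m\ge cn/s$ for which every nonzero vector with at most $cs^d$ nonzeros makes a Euclidean angle $\theta$ with $\ker(A)$ satisfying $\cos^2\theta\le\eta$.*

*Proof.* Let $\eta'=\eta/(d+1)$, $\ell=\ell(\eta')$, and $\gamma=\lceil2d/\eta'\rceil$. Set $k=\lfloor s/(36\gamma\ell)\rfloor$, $N=\ell k$, and $T=\gamma N$. For large $s$ we have $k\ge1$, $\kappa\ge144$, and $s/72\le T\le s/36$. Lemma 5.1 then applies with $\tau=1$ and gives $\rho=1$. The grid pair of (5.8), built with $\eta'$ in place of $\eta$, has $m\ge cn/s$.

Let $S$ be a set of at most $\eta'Tk^{d-1}$ grid points. On each copy, a null vector $z$ has the form $(U_ta)_t$, with squared norm $\|a\|^2$ in every layer. At most $\eta'T$ layers have $t<t_0$, and at most $\eta'T$ layers contain more than $k^{d-1}$ points of $S$. The other layers satisfy (5.7). The part of $z$ in $S$ therefore has squared norm at most

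$$\big(2\eta'+(d-1)\eta'\big)T\|a\|^2=\eta\,T\|a\|^2$$

on this copy. Summing over the copies gives $\|z_S\|^2\le\eta\|z\|^2$ for all $z\in\ker(A)$. This is the required bound for vectors supported in $S$, and $\eta'Tk^{d-1}\ge cs^d$ for small enough $c$. ∎

Thus even a largest Euclidean angle of $89^\circ$ can require order $ns^{d-1}$ nonzeros. Sines of angles in the two inner products differ by at most a factor $\sqrt\kappa$. Theorem 4.3 therefore attains any fixed positive Euclidean angle within a factor $O(\log^{d-1}\kappa)$ of this bound, and within a constant factor when $\kappa\ge\nu^2$.

A bound on the largest angle leaves open the possibility that a sparse $C$ misses only a few directions, which a Krylov method could treat as outliers. In two dimensions we can rule this out.

THEOREM 5.6. *Let $d=2$, $\eta\in(0,1)$, and $\tau\ge1$. There is $c=c(\eta,\tau)>0$ such that for every $\nu\ge1/c$ there is a grid pair, with $\operatorname{cond}(\widehat A)\le n$ and $m\ge c\sqrt n$, for which every $C\in\mathbb R^{n\times m}$ of full column rank with $\operatorname{nnz}(C)\le cn^{3/2}$ has the following properties.*

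(i) *The Euclidean principal angles between $\operatorname{range}(C)$ and $\ker(A)$ satisfy $\sum_{j=1}^m\cos^2\theta_j\le\eta m$.*

(ii) *If $C$ is admissible, then $\tau_j(C)>\tau$ for at least $(1-\eta)m$ indices $j$.*

*Proof.* Let $\eta'=\eta/3$, $\ell=\ell(\eta')$, and $\gamma=\lceil2/\eta'\rceil$. Set $k=\lfloor\nu\omega/(24\gamma\ell)\rfloor$, $N=\ell k$, and $T=\gamma N\le\nu$. For large $\nu$, Lemma 5.1 applies with $\kappa=n$ and gives $\rho=1$. Take a single copy of the pair in Lemma 5.3, with $\eta'$ in place of $\eta$, and pad it. For small enough $c$ we have $m=k\ge c\sqrt n$ and $cn^{3/2}\le\eta'Tk^2$.

Let $C_t\in\mathbb R^{N\times k}$ consist of the rows of $C$ in layer $t$, and let $P_t$ be the orthogonal projector onto its range. Call $t$ *good* if $t\ge t_0$ and $\operatorname{nnz}(C_t)\le k^2$. At most $2\eta'T<T$ layers are not good. For good $t$, Lemma 5.2(ii) gives

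$$\|P_tU_t\|_F^2\le\eta'k.\tag{5.9}$$

The matrix with blocks $U_t/\sqrt T$, extended by zero, is an orthonormal basis of $\ker(A)$. The sum in (i) is the squared Frobenius norm of its projection onto $\operatorname{range}(C)$. That range is contained in the orthogonal sum of the spaces $\operatorname{range}(C_t)$ and the padding coordinates. Hence

$$\sum_j\cos^2\theta_j\le\frac1T\sum_t\|P_tU_t\|_F^2\le2\eta'k+\eta'k=\eta m.$$

For (ii), suppose that $p$ of the numbers $\tau_j(C)$ are at most $\tau$. Then $u^TAu\le\tau^2\|Bu\|^2$ on a $p$-dimensional subspace of $\operatorname{range}(C)$. By admissibility, the corresponding vectors $a=Bu/b$ form a $p$-dimensional subspace of $\mathbb R^k$. Fix a good $t$. Since $u_t\in\operatorname{range}(C_t)$, (5.1) gives $\|P_tU_ta\|^2\ge\frac34\|a\|^2$ on that subspace. By (5.9), $\frac34p\le\eta'k$, and so $p\le\eta m$. ∎

Combining this with Proposition 3.2(ii) and Theorem 4.3 gives the following.

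COROLLARY 5.7. *For the pairs of Theorem 5.6, let $R=B^TB$. For every admissible $C$ with at most $cn^{3/2}$ nonzeros, $\mathcal P_1^{-1}\mathcal K$ has at least $2(1-\eta)m$ eigenvalues at distance greater than $\tau$ from $1$. For some $C$ with $O(n^{3/2})$ nonzeros, $\mathcal P_1^{-1}\mathcal K=I$.*

### 5.5. General sparsity patterns.

Suppose only that $\widehat A$ and $B$ have at most $\Delta$ nonzeros per row, and let $\tau>0$. Lemma 4.1 with $Q=0$ gives $\tau(C)\le\tau$ with at most $n\Delta^{\lceil\sqrt\kappa\,\omega\rceil}$ nonzeros. We now show that exponential growth in $\sqrt\kappa\,\omega$ is unavoidable.

THEOREM 5.8. *There are absolute constants $c>0$ and $j_0$ such that the following holds. Let $\kappa\ge144$ and $\tau\ge0$, and let $j\ge j_0$ and $n$ be integers with $j+1\le\sqrt\kappa\,\omega/24$ and $(j+1)2^j\le n$. There is a pair $(A,B)$ as in section 1, with $\operatorname{cond}(\widehat A)\le\kappa$, at most five nonzeros per row of $A$, and one per row of $B$, for which every admissible $C$ with $\tau(C)\le\tau$ satisfies*

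$$\operatorname{nnz}(C)\ge c\,n\,2^j/j^5.$$

*Proof.* In (2.1) take $w=2^j$, $T=j+1$, and

$$V_t=I_{2^{t-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{j-t}}.$$

Then $H=V_j\cdots V_1$ is symmetric and orthogonal, with entries $\pm w^{-1/2}$. Draw $w/4$ of its rows independently and uniformly, and call the resulting matrix $H'$. The restricted isometry theorem for bounded orthonormal systems [10, Theorem 12.31] gives an absolute $c_1>0$ such that, with probability tending to $1$ as $j\to\infty$,

$$\|2H'x\|^2\le\tfrac32\|x\|^2\qquad\text{whenever }\operatorname{nnz}(x)\le c_1w/j^4.$$

The expected number of pairs of equal draws is at most $w/32$. With probability at least $3/4$, the set $\Omega$ of distinct indices drawn therefore has at least $w/8$ elements. Fix a draw with both properties. By the symmetry of $H$, we have $\|(U_j)_S\|^2\le3/8$ whenever $|S|\le c_1w/j^4$.

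Choose $\rho$ and $b$ by Lemma 5.1, take $\lfloor n/(Tw)\rfloor$ copies, and pad. Then $m\ge n/(16T)$. By (5.4), each column of $C$ has more than $c_1w/j^4$ nonzeros. ∎

For fixed $\tau$ and large $n$, take the largest $j$ with $(j+1)2^j\le n$. The theorem then gives systems with $\operatorname{cond}(\widehat A)=O(\log^2n)$ that require at least a constant times $n^2/\log^6n$ nonzeros.

## 6. Discussion and concluding remarks.

On grids, the suggestion in [9] to approximate the null space through $\widehat A^{-1}B^T$ leads to the best possible worst-case sparsity, provided that it is combined with exact local null vectors as in (4.1). Approximation reduces the order of the worst-case cost only when $\sqrt\kappa\,\log(1+1/\tau)$ is small compared with the diameter of the grid. For $\kappa$ of order $n^{2/d}$, any general guarantee of a fixed tolerance with nearly linear storage needs assumptions beyond locality, conditioning, and maximal rank deficiency.

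The lower bounds concern explicitly stored matrices $C$. In our examples an exact null basis can be applied to a vector in $O(n)$ operations by running the evolution, so an implicit representation saves a polynomial factor over every accurate sparse one. The bounds also concern angles, singular values, and eigenvalues. They are not lower bounds on iteration counts, since eigenvalues far from $1$ may still form a few tight clusters. We have not tried to optimize the constants, and Theorem 4.3 does not control the conditioning of the basis it produces.

Theorem 5.6 shows that nearly all angles can be forced to be large in two dimensions. We do not know whether its three-dimensional analogue holds at the threshold $n^{5/3}$. The counting argument of Lemma 5.2 does not extend directly, because a tensor power of $U$ has too few independent parameters.
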